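\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\nm}[1]{\lVert #1\rVert_{2,\infty}}

\begin{document}

\title{Minimax Error Bounds for Deep Multiple Optimal Stopping}
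\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how accurately neural networks can learn the value surface of a multiple optimal stopping problem with $N$ interacting components and $p$ dates. Lauri\`ere and Talbi obtained an asymptotic bound whose constant is exponential in $p$, under a density assumption that forces the state space to be finite. We prove non-asymptotic bounds in their norm, for bounded rewards and arbitrary dynamics. We first show that their algorithms converge with a constant polynomial in $p$, once the training distribution is changed and the output weights are bounded. We then introduce a least squares tournament. Up to an absolute constant, its error is at most $N$ times the approximation error plus a Monte Carlo term. With $Q$ simulator calls and a class $\cV$ of networks, the latter is essentially $\sqrt{p^N\log|\cV|/Q}$. We prove that no algorithm improves on this rate by more than a factor of order $\log Q$. The upper bounds apply to interacting diffusions, including degenerate ones.
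\end{abstract}

\section{Introduction}

\noindent\textbf{Regression Methods for Optimal Stopping.}
Most simulation methods for optimal stopping estimate the continuation value by regression, backward in time, as in Longstaff and Schwartz \cite{LS} and Tsitsiklis and Van Roy \cite{TVR}. Egloff \cite{Egloff} analyzed such methods with tools from statistical learning. Neural networks make them usable in high dimension; see \cite{BCJ} for algorithms and \cite{Gonon,YW} for approximation results in stopping and switching problems. When decisions affect the dynamics, the training distribution differs from the distribution of the controlled process. The usual remedy is to assume a bounded transition density \cite{HPBL}, or a bounded transition operator on $L^2$ \cite{DF}, and to pay a constant factor at every date.

\medskip
\noindent\textbf{Deep Learning for Multiple Stopping.}
In a multiple stopping problem \cite{KQR}, each of $N$ components receives its own stopping time. Lauri\`ere and Talbi \cite{LT} proposed two backward regression algorithms for interacting components. Let $V_0$ be the value function and $U_n$ the continuation values. Their main result \cite[Theorem 3.3]{LT} states that, with $M$ samples per date,
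\begin{equation}\label{eq:LT}
\nm{\hat V_0-V_0}=\mathcal{O}_{\PP}\Big(\delta_M+\max_n\inf_{\phi}\nm{\phi-U_n}\Big)\quad\text{for some }\delta_M\to0.
\end{equation}
Here $\phi$ ranges over a class of shallow networks, and the norm is recalled in \eqref{eq:norm}. The theorem assumes transition densities bounded by some $H$, and its proof gives a constant of the form $C(1+C)^pH^p$. Since stopped components do not move, the assumption can hold only on a finite state space (Proposition~\ref{prop:finite}). In particular, it excludes Euler schemes with nonzero volatility.

\medskip
\noindent\textbf{Related Work in Reinforcement Learning.}
Kearns, Mansour and Ng \cite{KMN} evaluate many strategies on the same simulated \emph{trajectory trees}. Jia et al.\ \cite{JLRSS} show that the cost of finding the best strategy in a class $\Pi$ is governed by its spanning capacity, up to $\log|\Pi|$ and powers of the horizon. For multiple stopping this capacity is at most $(p+1)^N$, so theirs is the closest earlier result on the cost that we study. It concerns the average payoff relative to the best member of $\Pi$, and does not estimate a value surface. Mhammedi, Foster and Rakhlin \cite{MFR} obtain polynomial bounds by nested simulation, under a coverability condition, when the class contains the optimal action values. Pairwise comparisons of value functions through Bellman residuals appear in \cite{XJ,LSK}.

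\medskip
\noindent\textbf{Contributions.}
We assume that the rewards are bounded, and ask only measurability of the dynamics.
\begin{itemize}
\item \textbf{Convergence without densities.} With a suitable training distribution and bounded output weights, the algorithms of \cite{LT} satisfy a non-asymptotic version of \eqref{eq:LT}. The constant is at most $p(p+1)^{N/2}$ (Theorem~\ref{thm:backward}).
\item \textbf{No accumulation over the dates.} Our main result concerns a new training rule, applied to any class $\cV$ of networks of complexity $D$. From $M$ trajectory trees, with probability at least $1-\delta$, it achieves
\[
\nm{\hat V_0-V_0}\le C\Big(N\inf_{\phi\in\cV}\max_n\|\phi_n-U_n\|_{L^q}+\sqrt{\frac{D+\log(NM/\delta)}{M}}\Big)
\]
for $q\ge(N+2)\log(p+1)$, where $C$ is an absolute constant (Theorem~\ref{thm:main}). We also construct a stopping strategy with the same guarantee (Theorem~\ref{thm:strategy}). Under the assumption of \cite{LT}, the constant $C(1+C)^pH^p$ in front of the approximation error becomes $CN\sqrt H$.
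\item \textbf{Optimality.} A tree costs $p^N$ simulator calls. The resulting rate is minimax optimal up to a logarithmic factor, jointly in $p$, $N$, the size of the class and the number of calls (Theorem~\ref{thm:lower}).
\end{itemize}
As in \cite{LT}, the training problems are assumed to be solved globally. Our cost counts simulator calls and not arithmetic operations. We do not know whether the factor $N$ in front of the approximation error is necessary.

Section~\ref{sec:setting} introduces the model and the training distribution. Section~\ref{sec:main} contains the algorithms, the error bounds and the lower bound. Section~\ref{sec:diffusion} treats diffusions, and Appendix~\ref{sec:appendix} proves three auxiliary lemmas.

\medskip
\noindent\textbf{Notation.}
We set $[n]:=\{0,\dots,n\}$, $[n]^*:=\{1,\dots,n\}$ and $E:=\{0,1\}^N$. Vectors are multiplied and compared coordinate by coordinate, and $\one:=(1,\dots,1)$. All functions are Borel, and ties are broken according to a fixed order. Outside Section~\ref{sec:diffusion} and the proof of its lemma, $C$ is an absolute constant that may change from line to line.

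\section{The general discrete-time setting}\label{sec:setting}

Let $\xi_1,\dots,\xi_p$ be i.i.d.\ and adapted to a filtration $(\mathcal F_n)$, with $\xi_{n+1}$ independent of $\mathcal F_n$. The state $X_n\in\R^N$ evolves according to
\begin{equation}\label{eq:dyn}
X_{n+1}=X_n+F_n(X_n,\xi_{n+1})\,I_{n+1}.
\end{equation}
The \emph{status} $I_n\in E$ has coordinate $1$ for an active component and $0$ for a stopped one.

\subsection{The original and the alternative problems}

A strategy selects an $\mathcal F_n$-measurable status $I_{n+1}\in\cJ(I_n)$ at each date $n<p$. The two problems of \cite{LT} correspond to
\[
\cJ(i):=\{j\in E:j\le i\}\qquad\text{and}\qquad \cJ(i):=\{j\in E:j\le i,\ |i-j|_1\le1\}.
\]
They are called the \emph{original} and the \emph{alternative} problem. Our statements apply to both unless we specify otherwise. The payoff is $\sum_{n<p}c_n(X_n,I_n,I_{n+1})+g(X_p,I_p)$, where $c_n(x,i,i)=0$. The following normalization is in force throughout. Any bounded rewards satisfy it after an affine change of the payoff.

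\begin{assumption}\label{ass:bounded}
For all $x_0,\dots,x_p\in\R^N$ and all $i_0\ge\dots\ge i_p$ in $E$,
\[
0\le\sum_{n<p}c_n(x_n,i_n,i_{n+1})+g(x_p,i_p)\le1.
\]
\end{assumption}

In particular, $|c_n(x,i,j)|\le1$ for $j\le i$. Define $V_p:=g$ and, for $n<p$,
\[
U_n(x,j):=\E\big[V_{n+1}(x+F_n(x,\xi_{n+1})j,j)\big],\qquad
V_n(x,i):=\max_{j\in\cJ(i)}\big[c_n(x,i,j)+U_n(x,j)\big].
\]
Let $J(x,i)$ be the expected payoff of a strategy started from $(X_0,I_0)=(x,i)$. A telescoping sum gives
\begin{equation}\label{eq:regret}
V_0(x,i)-J(x,i)=\E\sum_{n<p}\big[V_n(X_n,I_n)-c_n(X_n,I_n,I_{n+1})-U_n(X_n,I_{n+1})\big].
\end{equation}
The summands are nonnegative, and they vanish if $I_{n+1}$ attains the maximum defining $V_n$. Thus $V_0$ is the value function. The same argument applies at later dates, so $U_n$ and $V_n$ take values in $[0,1]$.

We fix a probability measure $\mu$ on $\R^N$ and use the norm of \cite{LT}:
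\begin{equation}\label{eq:norm}
\nm{f}^2:=\int\max_{i\in E}|f(x,i)|^2\,\mu(dx).
\end{equation}
An algorithm knows $\mu$, $c$ and $g$. It accesses the dynamics through a simulator: one \emph{call} at a chosen point $(n,x)$ returns an independent copy of $F_n(x,\xi_1)$.

\subsection{The training distribution}

We first explain why the hypothesis of \cite{LT} has to be removed.

\begin{proposition}\label{prop:finite}
Suppose, as in \cite[Assumption 3.2]{LT}, that the law of $x+F_n(x,\xi_1)j$ has a density bounded by $H$ with respect to $\mu$, for all $n$, $j$ and $\mu$-almost every $x$. Then $\mu$ is carried by at most $H$ points, each of mass at least $1/H$. Almost surely, the process never leaves this set.
\end{proposition}

\begin{proof}
For $j=0$ the law in question is the Dirac mass at $x$. Hence $1\le H\mu(\{x\})$ for $\mu$-almost every $x$. The last assertion follows from absolute continuity.
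\end{proof}

Our substitute rests on the fact that there are few ways to stop $N$ components. Let $\cS_n$ be the set of \emph{schedules} $\one=s_0\ge s_1\ge\dots\ge s_n$ in $E$, so that $|\cS_n|=(n+1)^N$. Denote by $X^s$ the solution of \eqref{eq:dyn} with $I_k=s_k$ and with $X_0\sim\mu$ independent of the noise. For $n<p$, let
\[
\nu_n:=\text{the law of }(X_n^s,s_{n+1}),\text{ where $s$ is uniform on $\cS_{n+1}$ and independent of $(X_0,\xi)$}.
\]
To sample from $\nu_n$, one stops the components at independent times, uniform on $[n+1]$. We also set
\[
\|f\|_{(n)}^2:=\sum_{s\in\cS_{n+1}}\E\big[f(X_n^s,s_{n+1})^2\big]=(n+2)^N\|f\|_{L^2(\nu_n)}^2,
\qquad f^\vee(x,i):=\max_{j\le i}|f(x,j)|.
\]

\begin{lemma}\label{lem:dom}
Let $f:\R^N\times E\to\R$ be bounded.

{\rm(i)} For every Markov strategy and $n<p$, the function $G(x,i):=\E[f^\vee(X_n,I_n)\mid X_0=x,I_0=i]$ satisfies $\nm{G}\le\|f\|_{(n)}$.

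{\rm(ii)} For $n<p-1$, the function $G(x,j):=\E[f^\vee(x+F_n(x,\xi_{n+1})j,j)]$ satisfies $\|G\|_{(n)}\le\|f\|_{(n+1)}$.
\end{lemma}

\begin{proof}
Bounding a maximum of squares by their sum gives
\begin{equation}\label{eq:count}
\sum_{s\in\cS_n}\E\big[f^\vee(X_n^s,s_n)^2\big]\le\|f\|_{(n)}^2.
\end{equation}
Drive all processes by the same initial state and noise. Whatever the strategy and the initial status, $X_n=X_n^s$ and $I_n\le s_n$ for the random schedule $s=(\one,I_1,\dots,I_n)$. Therefore $f^\vee(X_n,I_n)^2\le\sum_{s\in\cS_n}f^\vee(X_n^s,s_n)^2$, and the right-hand side does not depend on $I_0$. Jensen's inequality and \eqref{eq:count} give (i).

For (ii), Jensen's inequality gives $\|G\|_{(n)}^2\le\sum_{s\in\cS_{n+1}}\E[f^\vee(X_{n+1}^s,s_{n+1})^2]$. Now apply \eqref{eq:count} at date $n+1$.
\end{proof}

\section{Main results}\label{sec:main}

\subsection{The original algorithms}

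Let $\psi:\R\to[0,1]$ be a continuous nondecreasing activation function. For an integer $K\ge1$ and $\Gamma\ge1$, consider the following networks in the variable $z=(x,j)\in\R^{2N}$:
\[
\cN_{K,\Gamma}:=\Big\{z\mapsto w_0+\sum_{k=1}^Kw_k\psi(\omega_k\cdot z+t_k)\ :\ \sum_{k=0}^K|w_k|\le\Gamma\Big\}.
\]
Depending on $\cJ$, Algorithm~\ref{alg:backward} is the algorithm E-DBMS or P-DBMS of \cite{LT}, run with this class and with the training distributions $\nu_n$.

\begin{algorithm}[ht]
\caption{Deep Backward Multiple Stopping, trained on random schedules}\label{alg:backward}
\begin{algorithmic}[1]
\State Set $\hat V_p:=g$.
\For{$n=p-1,\dots,0$}
\State Draw $M$ fresh independent samples $(x^m,j^m)\sim\nu_n$ and noises $\xi^m$.
\State Set $y^m:=\hat V_{n+1}(x^m+F_n(x^m,\xi^m)j^m,j^m)$.
\State Let $\hat U_n$ minimize $\frac1M\sum_m|\phi(x^m,j^m)-y^m|^2$ over $\phi\in\cN_{K,\Gamma}$, to within $\Gamma^2/K$.
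\State Set $\hat V_n(x,i):=\max_{j\in\cJ(i)}[c_n(x,i,j)+\hat U_n(x,j)]$.
\EndFor
\State \Return $\hat V_0$ and the strategy that selects the maximizers in line 6.
\end{algorithmic}
\end{algorithm}

\subsection{The tournament algorithm}

Let $\cV$ be a class of families $\phi=(\phi_n)_{n<p}$ with $\phi_n:\R^N\times E\to[0,1]$. A family may be a single network that takes the date as an input, or consist of one network per date. Fix $M\ge2$ and set $\lambda:=NM(p+1)^{N+1}$. We consider two cases, each with its own \emph{complexity} $D$.
\begin{itemize}
\item[(F)] The class is finite, and $D:=\log|\cV|$. For networks with $W$ weights stored on $b$ bits each, $D\le Wb$, whatever the depth and the activation function.
\item[(P)] The class is countable and has pseudo-dimension at most $d$, with $d\ge1$, and $D:=d\log\lambda$. This means that the sets $\{(n,x,j,t):\phi_n(x,j)\ge t\}$ have VC dimension at most $d$. For ReLU networks with $L$ layers, $W\ge2$ unrestricted rational weights and clipped output, one may take $d=O(WL\log W)$ \cite{BHLM}.
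\end{itemize}

\noindent\textbf{Candidates.}
A \emph{candidate} is a pair $\alpha=(\phi,\theta)$, where $\phi$ is a family of bounded functions and $\theta\ge0$. It \emph{announces} the value
\[
v^\alpha(x,i):=\max_{j\in\cJ(i)}\big[c_0(x,i,j)+\phi_0(x,j)\big],\quad\text{clipped to }[0,1],
\]
and it \emph{plays} the Markov strategy
\begin{equation}\label{eq:eager}
I_{n+1}\in\operatorname*{argmax}_{j\in\cJ(I_n)}\big[c_n(X_n,I_n,j)+\phi_n(X_n,j)+2\theta\,1_{\{j\ne I_n\}}\big].
\end{equation}
We write $J^\alpha(x,i)$ for the expected payoff of this strategy. The bonus $2\theta$ settles close decisions in favor of stopping, in the spirit of the classical $\varepsilon$-optimal stopping times \cite{Shiryaev}. Its purpose is to exploit an asymmetry: a strategy can wait by mistake at every date, but it can stop by mistake at most $N$ times. The algorithm selects $\theta$ from $\Theta:=\{k/(NM):k\in[NM]\}$.

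\medskip
\noindent\textbf{Trees.}
We use the trajectory trees of \cite{KMN}. The nodes of depth $n\le p$ are the schedules in $\cS_n$. Each node carries a state, and the state at the root is drawn from $\mu$. At a node $s$ of depth $n<p$ with state $x$, one call returns a vector $f$. For each $j\le s_n$, the child $(s,j)$ then receives the state $x+fj$. We call the triples $(n,x,j)$ that arise in this way the \emph{inputs} of the tree. No call is needed when $s_n=0$, so one tree costs
\begin{equation}\label{eq:cost}
\sum_{n=0}^{p-1}\big((n+1)^N-n^N\big)=p^N
\end{equation}
calls. A Markov strategy and an initial status $i$ determine a branch. Given the root $x$, this branch has the law of the controlled process, because the noise used at depth $n$ is independent of the noises used at smaller depths. The payoff collected by $\alpha$ on its branch therefore has conditional mean $J^\alpha(x,i)$.

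\medskip
\noindent\textbf{Comparisons.}
Given two candidates and a root, we choose the status at which their announcements differ most. The candidate that announces more must play, and both announcements are scored against the payoff that it obtains. This gives Algorithm~\ref{alg:tournament}.

\begin{algorithm}[ht]
\caption{Least squares tournament for multiple stopping}\label{alg:tournament}
\begin{algorithmic}[1]
\State In case (F), set $\cN:=\cV$. In case (P), grow $M$ auxiliary trees, and let $\cN$ contain one of the rounded families $\bar\phi:=\lfloor\lambda\phi\rfloor/\lambda$, $\phi\in\cV$, for each distinct restriction to the inputs of these trees.
\State Set $\cA:=\cN\times\Theta$, and grow $M$ fresh independent trees with roots $x^1,\dots,x^M$.
\State For $\alpha,\alpha'\in\cA$ and $m\in[M]^*$, let $i^m$ maximize $|v^\alpha(x^m,i)-v^{\alpha'}(x^m,i)|$ over $i\in E$. Let $y^m$ be the payoff collected on tree $m$, from status $i^m$, by the candidate that announces more at $(x^m,i^m)$. Set
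\[
S(\alpha,\alpha'):=\frac1M\sum_{m=1}^M\Big[\big(y^m-v^\alpha(x^m,i^m)\big)^2-\big(y^m-v^{\alpha'}(x^m,i^m)\big)^2\Big].
\]
\State Choose $\hat\alpha\in\operatorname*{argmin}_{\alpha\in\cA}\max_{\alpha'\in\cA}S(\alpha,\alpha')$.
\State \Return $\hat V_0:=v^{\hat\alpha}$.
\end{algorithmic}
\end{algorithm}

Estimation through pairwise tests and min--max loss differences is well established \cite{Birge,AC}. Checking an optimistic value function by running its own strategy is also a known device \cite{OLIVE}. What we add is the comparison in line 3. Its targets are biased, but the bias can only harm the candidate that plays. This yields the norm \eqref{eq:norm} at the Monte Carlo rate, without estimating Bellman residuals.

\subsection{The convergence results}

We measure the quality of a candidate by
\[
\rho(\alpha):=\nm{v^\alpha-V_0}+\nm{V_0-J^\alpha}.
\]

\begin{lemma}\label{lem:eager}
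Let $\alpha=(\phi,\theta)$ be a candidate, and set $\Sigma:=\sum_{n<p}\big\|(|\phi_n-U_n|-\theta)_+\big\|_{(n)}$.

{\rm(i)} We have $\nm{v^\alpha-V_0}\le\theta+\Sigma$ and $\nm{V_0-J^\alpha}\le4N\theta+2\Sigma$.

{\rm(ii)} For every $q\in[2,\infty]$,
\[
\min_{\theta\in\Theta}\rho(\phi,\theta)\le8N(p+1)^{(N+2)/q}\max_{n<p}\|\phi_n-U_n\|_{L^q(\nu_n)}+\frac5M.
\]
\end{lemma}

\begin{proof}
(i) Put $\Delta_n:=(\phi_n-U_n)^\vee$ and $f_n:=(|\phi_n-U_n|-\theta)_+$, so that $\Delta_n\le\theta+f_n^\vee$. Since $V_0\in[0,1]$, we have $|v^\alpha-V_0|\le\Delta_0$. Lemma~\ref{lem:dom}(i) with $n=0$ gives the first bound.

Now fix $(n,x,i)$ and write $B(j):=c_n(x,i,j)+U_n(x,j)$. Let $j^*$ maximize $B$ on $\cJ(i)$, and let $j$ be the choice made in \eqref{eq:eager}. Then
\[
B(j^*)-B(j)\le2\Delta_n(x,i)+2\theta\big(1_{\{j\ne i\}}-1_{\{j^*\ne i\}}\big).
\]
If $j\ne i$, the right-hand side is at most $4\theta+2f_n^\vee(x,i)$. If $j=i\ne j^*$, it is at most $2f_n^\vee(x,i)$. If $j=j^*=i$, the left-hand side vanishes. The $n$-th summand of \eqref{eq:regret} is therefore at most
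\[
4\theta\,1_{\{I_{n+1}\ne I_n\}}+2f_n^\vee(X_n,I_n).
\]
The status changes at most $N$ times, so the second bound follows from Lemma~\ref{lem:dom}(i).

(ii) Let $a:=\max_n\|\phi_n-U_n\|_{L^q(\nu_n)}$ and $\theta_0:=(p+1)^{(N+2)/q}a$. As $\rho\le2$, we may assume that $\theta_0\le1$. Choose $\theta\in\Theta$ with $\theta_0\le\theta\le\theta_0+1/(NM)$. If $q=\infty$ or $a=0$, then $\Sigma=0$. Otherwise $(t-\theta)_+^2\le t^q\theta_0^{2-q}$ for all $t\ge0$, and so
\[
\|f_n\|_{(n)}^2\le(p+1)^Na^q\theta_0^{2-q}=\frac{\theta_0^2}{(p+1)^2}.
\]
In all cases $\Sigma\le\theta_0$. By (i), $\rho(\phi,\theta)\le5N\theta+3\Sigma\le8N\theta_0+5/M$.
\end{proof}

For Algorithm~\ref{alg:backward}, we also use the known fact that regression over $\cN_{K,\Gamma}$ is close to regression over a convex set \cite{LBW}. The form below is proved in the appendix.

\begin{lemma}\label{lem:reg}
Let $(Z,Y)$ take values in $\R^{2N}\times[-2\Gamma,2\Gamma]$, with $Z\sim\nu$ and $f(z):=\E[Y\mid Z=z]$. Let $\Pi$ be the projection in $L^2(\nu)$ onto the closure of the convex set $\cC:=\bigcup_{K'}\cN_{K',\Gamma}$. Suppose that $\hat f$ minimizes the empirical squared loss on $M$ independent copies of $(Z,Y)$ over $\cN_{K,\Gamma}$, to within $\Gamma^2/K$. Then, for $u>0$, with probability at least $1-e^{-u}$,
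\[
\|\hat f-\Pi f\|_{L^2(\nu)}\le\eta(u):=C\Gamma\Big(\frac1{\sqrt K}+\Big(\frac{N+u}{M}\Big)^{1/4}\Big).
\]
\end{lemma}

\begin{theorem}\label{thm:backward}
Let $\hat V_0$ be given by Algorithm~\ref{alg:backward}, and let $\hat J$ be the expected payoff of its strategy. For $\delta\in(0,1)$, set $\eta:=\eta(\log(p/\delta))$ and
\[
\mathcal R:=\sum_{n=0}^{p-1}(n+2)^{N/2}\Big(\eta+\inf_{\phi\in\cN_{K,\Gamma}}\|\phi-U_n\|_{L^2(\nu_n)}\Big).
\]
With probability at least $1-\delta$, we have $\nm{\hat V_0-V_0}\le\mathcal R$ and $\nm{V_0-\hat J}\le2p\mathcal R$.
\end{theorem}

\begin{proof}
We extend the non-expansiveness argument used for single stopping in \cite{TVR}. Set
\[
\bar U_n(x,j):=\E\big[\hat V_{n+1}(x+F_n(x,\xi)j,j)\big],
\]
where only $\xi$ is integrated. The targets are bounded by $1+\Gamma\le2\Gamma$, and the data used at date $n$ are independent of $\hat V_{n+1}$. Let $\Pi_n$ be the projection of Lemma~\ref{lem:reg} for $\nu=\nu_n$. With probability at least $1-\delta$, that lemma gives $\|\hat U_n-\Pi_n\bar U_n\|_{L^2(\nu_n)}\le\eta$ for all $n$. Since $\Pi_n$ is $1$-Lipschitz,
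\[
\|\hat U_n-U_n\|_{L^2(\nu_n)}\le\eta+\|\bar U_n-U_n\|_{L^2(\nu_n)}+\|\Pi_nU_n-U_n\|_{L^2(\nu_n)}.
\]
We have $\bar U_{p-1}=U_{p-1}$. For $n<p-1$, the inequality $|\hat V_{n+1}-V_{n+1}|\le(\hat U_{n+1}-U_{n+1})^\vee$ and Lemma~\ref{lem:dom}(ii) give
\[
\|\bar U_n-U_n\|_{(n)}\le\|\hat U_{n+1}-U_{n+1}\|_{(n+1)}.
\]
Multiplying the previous display by $(n+2)^{N/2}$ and iterating, we obtain $\|\hat U_n-U_n\|_{(n)}\le\mathcal R$ for every $n$. The first claim follows from Lemma~\ref{lem:dom}(i) with $n=0$. The second follows from Lemma~\ref{lem:eager}(i) with $\theta=0$.
\end{proof}

If $\psi$ is not constant, shallow networks are dense in $L^2(\nu_n)$ \cite{Hornik}. Both algorithms are then consistent for all dynamics, provided that $\Gamma\to\infty$, $\Gamma^2/K\to0$ and $\Gamma^4/M\to0$.

We now turn to the tournament. For $q\in[2,\infty]$, define
\[
\cE_q:=(p+1)^{(N+2)/q}\,\inf_{\phi\in\cV}\ \max_{n<p}\|\phi_n-U_n\|_{L^q(\nu_n)}.
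\]
The prefactor is at most $e$ when $q\ge(N+2)\log(p+1)$, and it equals $1$ when $q=\infty$. Algorithm~\ref{alg:tournament} requires no knowledge of $q$ or $\cE_q$.

\begin{theorem}\label{thm:main}
Let $\hat V_0$ be given by Algorithm~\ref{alg:tournament}, which makes $Mp^N$ calls in case {\rm(F)} and $2Mp^N$ calls in case {\rm(P)}. For every $q\in[2,\infty]$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\nm{\hat V_0-V_0}\le C\Big(N\cE_q+\sqrt{\frac{D+\log(NM/\delta)}{M}}\Big),
\end{equation}
where $C$ is an absolute constant.
\end{theorem}

\begin{proof}
The number of calls follows from \eqref{eq:cost}. In case (P), $\cN$ is finite by Lemma~\ref{lem:net}, and we condition on the auxiliary trees. Let $\alpha^*$ minimize $\rho$ on $\cA$, and write $v^*$, $J^*$ and $\rho^*$ for the associated quantities. Set
\[
r(x):=\max_i|v^*-V_0|(x,i)+\max_i(V_0-J^*)(x,i),\qquad\text{so that}\quad\|r\|_{L^2(\mu)}\le\rho^*.
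\]

\emph{Step 1: the mean of a comparison.} Fix $\alpha\in\cA$ and let $e_\alpha:=\nm{v^\alpha-v^*}$. Consider one summand $Z$ of $S(\alpha,\alpha^*)$, with root $x$, selected status $i$ and payoff $y$. The status $i$ is a function of $x$. With $\Delta:=v^*(x,i)-v^\alpha(x,i)$, we have $\E\Delta^2=e_\alpha^2$ and
\[
Z=\Delta^2+2\Delta\,\big(y-v^*(x,i)\big).
\]
If $\Delta>0$, then $\alpha^*$ plays, and $\E[y\mid x]=J^*(x,i)\ge v^*(x,i)-r(x)$. If $\Delta<0$, then $\alpha$ plays, and $\E[y\mid x]=J^\alpha(x,i)\le V_0(x,i)\le v^*(x,i)+r(x)$. If $\Delta=0$, then $Z=0$. In all cases $\E[Z\mid x]\ge\Delta^2-2|\Delta|r(x)$. By the Cauchy--Schwarz inequality,
\[
\E Z\ge e_\alpha^2-2e_\alpha\rho^*.
\]

\emph{Step 2: concentration.} Payoffs and announcements lie in $[0,1]$. Hence $|Z|\le1$ and $|Z|\le2|\Delta|$, so that $\E Z^2\le4e_\alpha^2$. Set $u:=\log(2|\cA|/\delta)$ and $\kappa:=\rho^*+\sqrt{2u/M}$. By Bernstein's inequality and a union bound, with probability at least $1-\delta/2$, every $\alpha\in\cA$ satisfies
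\begin{equation}\label{eq:duel}
S(\alpha,\alpha^*)\ge e_\alpha^2-2e_\alpha\rho^*-e_\alpha\sqrt{\frac{8u}{M}}-\frac{4u}{3M}\ge(e_\alpha-\kappa)^2-2\kappa^2.
\end{equation}

\emph{Step 3: the winner.} The statistic $S$ is antisymmetric, so \eqref{eq:duel} gives $\max_\alpha S(\alpha^*,\alpha)\le2\kappa^2$. By the definition of $\hat\alpha$, it follows that $S(\hat\alpha,\alpha^*)\le2\kappa^2$. Applying \eqref{eq:duel} to $\hat\alpha$ yields $(e_{\hat\alpha}-\kappa)^2\le4\kappa^2$, and hence $e_{\hat\alpha}\le3\kappa$. Therefore
\[
\nm{\hat V_0-V_0}\le4\rho^*+5\sqrt{u/M}.
\]

\emph{Step 4: the best candidate.} We use Lemma~\ref{lem:eager}(ii) in case (F) and Lemma~\ref{lem:net} in case (P). With probability at least $1-\delta/2$, they give
\begin{equation}\label{eq:best}
\rho^*\le8N\cE_q+C\sqrt{\frac{D+\log(2/\delta)}{M}},\qquad u\le3D+3\log(NM/\delta).
\end{equation}
Together with Step 3, this proves \eqref{eq:main}.
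\end{proof}

\begin{remark}
Suppose that the density assumption of \cite{LT} holds, and let $\cV$ consist of one clipped network per date. By Proposition~\ref{prop:finite},
\[
\cE_\infty\le\sqrt H\,\max_n\inf_\phi\nm{\phi-U_n}.
\]
At most $pH2^N$ inputs can occur, and this number bounds the pseudo-dimension of any class restricted to them. Thus \eqref{eq:main} gives \eqref{eq:LT} for the tournament, with $CN\sqrt H$ in front of the approximation error.
\end{remark}

\begin{remark}\label{rem:common}
The proof uses only the law of each branch and the independence of different trees. All nodes of a given depth in one tree may therefore share the same noise. Suppose moreover that the $k$-th coordinate of $F_n(x,\xi)$ depends on $x$ only through $x_k$, as in the experiments of \cite{LT}. Then a whole tree can be read from a single unstopped path, and \eqref{eq:main} holds with at most $2pM$ calls.
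\end{remark}

The winner of the tournament announces an accurate value, but it need not play well. To obtain a strategy, we make a second selection from $\cA$. Let $L:=\lceil\log_4M\rceil$. For each $l\in[L]^*$, draw $M_l:=\lceil M4^{-l}\rceil$ fresh roots from $\mu$, and grow $k_l:=\lceil2\cdot4^l\log(2^{N+1}M)\rceil$ independent trees from each root. This requires at most $CM(N+\log M)\log M$ trees.

Let $\hat J_l^\alpha(x,i)$ be the average payoff of $\alpha$, started from status $i$, over the $k_l$ trees grown from a root $x$. Let $P_l(\alpha)$ be the fraction of the $M_l$ roots at which $\max_i(\hat V_0-\hat J_l^\alpha)(x,i)>2^{-l}$. We select
\[
\check\alpha\in\operatorname*{argmin}_{\alpha\in\cA}\Lambda(\alpha),\qquad\text{where}\quad\Lambda(\alpha):=\sum_{l=1}^L4^{-l}P_l(\alpha).
\]
The next result is the counterpart of \cite[Theorem 3.4]{LT}.

\begin{theorem}\label{thm:strategy}
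With probability at least $1-2\delta$, the loss $\nm{V_0-J^{\check\alpha}}$ is bounded by the right-hand side of \eqref{eq:main}, with a larger absolute constant.
\end{theorem}

\begin{proof}
We condition on the data of Algorithm~\ref{alg:tournament} and keep the notation of the previous proof. Set $R_\alpha(x):=\max_i(\hat V_0-J^\alpha)_+(x,i)\in[0,1]$, and let $\|\cdot\|$ be the norm of $L^2(\mu)$. By Hoeffding's inequality, for every $x$,
\[
\PP\Big(\max_i|\hat J_l^\alpha-J^\alpha|(x,i)>2^{-l-1}\Big)\le2^{N+1}e^{-k_l4^{-l}/2}\le\frac1M.
\]
Consequently,
\[
\mu\big(R_\alpha>\tfrac32\,2^{-l}\big)-\frac1M\le\E P_l(\alpha)\le\mu\big(R_\alpha>\tfrac12\,2^{-l}\big)+\frac1M.
\]
For $t\in[0,1]$, considering the first nonzero term of each sum shows that
\[
\sum_{l=1}^L4^{-l}1_{\{t>\frac12 2^{-l}\}}\le6t^2,\qquad
\sum_{l=1}^L4^{-l}1_{\{t>\frac32 2^{-l}\}}\ge\frac{t^2}9-\frac{4^{-L}}4.
\]
Hence $\bar\Lambda(\alpha):=\E\Lambda(\alpha)$ satisfies
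\[
\tfrac19\|R_\alpha\|^2-\tfrac1M\le\bar\Lambda(\alpha)\le6\|R_\alpha\|^2+\tfrac1M.
\]
The variable $Y:=M\Lambda(\alpha)$ is a sum of independent variables with values in $[0,1]$. Thus $\E e^{Y}\le e^{2\E Y}$ and $\E e^{-Y}\le e^{-\E Y/2}$. By Markov's inequality and a union bound, with probability at least $1-\delta$, we have $\Lambda\le2\bar\Lambda+u/M$ and $\bar\Lambda\le2\Lambda+2u/M$ on all of $\cA$. It follows that $\bar\Lambda(\check\alpha)\le4\bar\Lambda(\alpha^*)+4u/M$. Since $u\ge1$, this gives
\[
\|R_{\check\alpha}\|\le15\|R_{\alpha^*}\|+9\sqrt{u/M}.
\]
Finally, $\nm{V_0-J^{\check\alpha}}\le\nm{\hat V_0-V_0}+\|R_{\check\alpha}\|$ and $\|R_{\alpha^*}\|\le\nm{\hat V_0-V_0}+\rho^*$. We conclude with \eqref{eq:main} and \eqref{eq:best}, which hold on a common event of probability at least $1-\delta$.
\end{proof}

\subsection{Optimality of the rate}

We now show that the factor $p^N$ in the number of calls cannot be avoided. This holds even if the continuation values belong to a known class of small networks, and even if the algorithm chooses its calls adaptively.

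\begin{theorem}\label{thm:lower}
Let $N,p,K,Q\ge1$ be integers. For the alternative problem, assume also that $p\ge2N^2$. There exist a measure $\mu$, rewards $c=0$ and $g$, a finite family of dynamics, and a class $\cV$ with the following properties.

{\rm(i)} The class consists of at most $(2p^{N-1})^K$ ReLU networks in $(n,x,j)$, each with two hidden layers and $O(NK)$ nonzero weights. For every dynamics in the family, $\cE_\infty=0$.

{\rm(ii)} For every randomized algorithm making at most $Q$ calls, some dynamics in the family gives
\[
\E\,\nm{\hat V_0-V_0}\ge\frac1{75}\min\Big\{1,\sqrt{\frac{Kp^N}{NQ}}\Big\}.
\]
\end{theorem}

\begin{proof}
The first $N-1$ components will act as clocks. Stopping them at a hidden combination of dates gives the last component a small upward drift, spread over many dates.

\emph{Step 1: the model.} Set $r:=\lceil p/N\rceil$ and $m:=p-r$. For the original problem, let $\cZ:=[m]^{N-1}$. For the alternative problem, keep only the vectors with distinct coordinates. This removes nothing if $N\le2$. Otherwise it removes at most half of the vectors, because $m+1\ge p/2\ge N^2$. Since $m+1>p(1-1/N)$, in both cases
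\begin{equation}\label{eq:Z}
r|\cZ|\ge\frac{p^N}{2eN}.
\end{equation}
Define
\[
\varepsilon:=\frac18\min\Big\{1,\sqrt{\frac{Kr|\cZ|}{Q}}\Big\},\qquad
a_n:=\varepsilon\Big(1-\frac{(n-m)_+}{r}\Big),\quad n\in[p].
\]
Let $\mu$ be uniform on the points $x^\ell:=(0,\dots,0,\ell+1)$, $\ell\in[K]^*$. Let $g(x,i):=G(x_N)$, where
\[
G(t):=t_+-\tfrac32(t-1)_++\tfrac12(t-2)_+.
\]
Thus $0\le G\le1$, $G(0)=0$, $G(1)=1$, and $G=1/2$ on $[2,\infty)$.

The dynamics are indexed by $\zeta\in(\cZ\cup\{*\})^K$. Each active clock $k<N$ advances by $1$ at the dates $n<m$, and does not move afterwards. The last component can move only when $n\ge m$ and $x_N=\ell+1$ for some $\ell\in[K]^*$. If it is active, it then jumps to $1$ with probability $(\frac12+b)/r$, jumps to $0$ with probability $(\frac12-b)/r$, and otherwise stays in place. The bias is
\[
b:=(\varepsilon+a_{n+1})\,1_{\{(x_1,\dots,x_{N-1})=\zeta_\ell\}}\in[0,2\varepsilon].
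\]

\emph{Step 2: the continuation values.} On the support of $\nu_n$, the state has integer coordinates, the clocks lie in $[m]$, and every active clock equals $n\wedge m$. If the last component is stopped or lies in $\{0,1\}$, then $U_n=G(x_N)$.

Suppose instead that it is active and located at $\ell+1$. If the clocks do not end at $\zeta_\ell$, then $G$ applied to the last component is a martingale, and the expected payoff is $1/2$. If they do end at $\zeta_\ell$, it is a submartingale, so it is optimal to keep the last component active. The expected payoff from date $n$ is then $1/2+a_n$. Indeed, $a_p=0$, the sequence is constant up to date $m$, and
\[
a_n=\frac{\varepsilon+a_{n+1}}r+\Big(1-\frac1r\Big)a_{n+1}\qquad\text{for }m\le n<p.
\]
From $(n,x,j)$, the clocks can be brought to $z\in\cZ$ exactly when each stopped clock has $x_k=z_k$ and each active clock has $z_k\ge(n+1)\wedge m$. In the alternative problem, this uses the distinctness of the coordinates of $z$. Consider
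\[
d_{\ell,z}(x,j):=|x_N-\ell-1|+(1-j_N)+\sum_{k<N}\Big[1_{\{z_k<m\}}(x_k+j_k-z_k)_++(z_k-x_k-mj_k)_+\Big].
\]
On the support of $\nu_n$ this is a nonnegative integer. It vanishes exactly when the last component is active at $\ell+1$ and the clocks can be brought to $z$. Hence, on that support, $U_n$ coincides with
\[
\phi_n^\zeta(x,j):=G(x_N)+\sum_{\ell:\,\zeta_\ell\ne*}\big(a_n-d_{\ell,\zeta_\ell}(x,j)\big)_+.
\]
The $\ell$-th term vanishes unless $|x_N-\ell-1|<1/8$, so $\phi^\zeta$ takes values in $[0,1]$. These functions are networks of the stated size, and $|\cZ|+1\le2p^{N-1}$. This proves (i). The same reasoning gives
\begin{equation}\label{eq:V0}
V_0(x^\ell,\one)=\tfrac12+\varepsilon\,1_{\{\zeta_\ell\ne*\}}.
\end{equation}

\emph{Step 3: the information in $Q$ calls.} We use the change of measure argument familiar from bandit problems \cite{ACFS}. Draw the $\zeta_\ell$ independently, equal to $*$ with probability $1/2$ and uniform on $\cZ$ otherwise. Let $P_\ell^*$ and $P_\ell^z$ be the laws of the algorithm's history given $\zeta_\ell=*$ and $\zeta_\ell=z$. Let $\bar P_\ell$ be the average of $P_\ell^z$ over $z\in\cZ$.

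Fix the other coordinates of $\zeta$. The models $\zeta_\ell=*$ and $\zeta_\ell=z$ then differ only in their answers to calls at the state $(z,\ell+1)$. Since $b\le2\varepsilon\le1/4$, the Kullback--Leibler divergence for one such call is
\[
-\frac1{2r}\log(1-4b^2)\le\frac{8b^2}{3r}\le\frac{11\varepsilon^2}r.
\]
Let $T_\ell$ be the number of calls with $x_N=\ell+1$, and let $t_\ell$ be the total variation distance between $P_\ell^*$ and $\bar P_\ell$. Pinsker's inequality, convexity of the divergence and the chain rule give
\[
t_\ell^2\le\frac1{2|\cZ|}\sum_{z\in\cZ}\mathrm{KL}(P_\ell^*\,\|\,P_\ell^z)
\le\frac{11\varepsilon^2}{2r|\cZ|}\,\E[T_\ell\mid\zeta_\ell=*]
\le\frac{11\varepsilon^2}{r|\cZ|}\,\E T_\ell.
\]
As $\sum_\ell T_\ell\le Q$, we obtain $\frac1K\sum_\ell t_\ell^2\le11/64$, and hence $\frac1K\sum_\ell t_\ell\le1/2$. By \eqref{eq:V0}, the mean absolute error of any estimator at $(x^\ell,\one)$ is at least $\frac\varepsilon2(1-t_\ell)$. Averaging over $\ell$ gives $\E\nm{\hat V_0-V_0}\ge\varepsilon/4$ under the prior, and therefore for some $\zeta$. Claim (ii) follows from \eqref{eq:Z} and $32\sqrt{2e}<75$.
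\end{proof}

\begin{remark}
Let $p\ge2$ and $Q\ge2p^N$. Consider all known classes of at most $(2p^{N-1})^K$ networks, and all problems for which $\cE_\infty=0$. Then $D\le K\log Q$. Apply Theorem~\ref{thm:main} with $M=\lfloor Q/p^N\rfloor$ and $\delta=1/M$. Together with Theorem~\ref{thm:lower}, it shows that the minimax expected error with $Q$ calls lies between
\[
\frac1{75}\min\Big\{1,\sqrt{\frac{Kp^N}{NQ}}\Big\}\qquad\text{and}\qquad C\min\Big\{1,\sqrt{\frac{Kp^N\log Q}{Q}}\Big\}.
\]
Since $N\le\log_2Q$, the ratio of the two bounds is at most $C\log Q$. For $p\ge2N^2$ the same conclusion holds for the alternative problem. Stopping one component at a time thus shortens the maximization step, but leaves the simulation cost exponential in $N$.
\end{remark}

\section{Application to diffusion processes}\label{sec:diffusion}

Let $W^0,\dots,W^N$ be independent Brownian motions. For stopping times $\tau^1,\dots,\tau^N\le T$, consider the system studied in \cite[Section 4]{LT}:
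\[
dX_t^k=1_{\{t\le\tau^k\}}\big(b_k(t,X_t)\,dt+\sigma_k(t,X_t)\,dW_t^k+\sigma_0(t,X_t)\,dW_t^0\big),\qquad X_0=x.
\]
Its value function is
\[
V^{\rm c}(x,i):=\sup_\tau\E\Big[\sum_{k=1}^Ni_k\,c^k(\tau^k,X_{\tau^k})+g_0(X_T)\Big],
\]
where $\tau^k=0$ whenever $i_k=0$.

\begin{assumption}\label{ass:diff}
The functions $b_k,\sigma_k,\sigma_0,c^k,g_0$ are uniformly Lipschitz in $x$ and uniformly $\beta$-H\"older in $t$, for some $\beta\in(0,1]$. The rewards $c^k$ and $g_0$ are bounded, and $\mu$ has moments of all orders.
\end{assumption}

No ellipticity is required. We set $\gamma:=\beta\wedge\frac12$. In this section, constants may depend on $N$, $T$ and the data, but not on $p$ or $M$.

\subsection{Discrete-time approximation}

Let $h:=T/p\le1$ and $t_n:=nh$. The Euler scheme has the form \eqref{eq:dyn}, with rewards
\[
c_n(x,i,j):=\sum_k(i_k-j_k)\,c^k(t_n,x),\qquad g(x,i):=g_0(x)+\sum_ki_k\,c^k(T,x).
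\]
They satisfy Assumption~\ref{ass:bounded} after a normalization that does not depend on $p$. We write $V_n$, $U_n$ and $\nu_n$ for the objects associated with this scheme. The rate in part (i) below is that of \cite[Section 4]{LT}. We give a proof in the appendix because we need its dependence on $x$.

\begin{lemma}\label{lem:euler}
Under Assumption~\ref{ass:diff}, the following statements hold for both problems.

{\rm(i)} $|V_0(x,i)-V^{\rm c}(x,i)|\le C(1+|x|)h^\gamma$.

{\rm(ii)} The functions $U_n(\cdot,j)$ are Lipschitz for $|\cdot|_1$, with a constant $L_U$ independent of $n$, $j$ and $p$.

{\rm(iii)} For every $r\ge2$, we have $\max_n\int|x|^r\,d\nu_n\le C_r$.
\end{lemma}

\subsection{The overall error}

By Lemma~\ref{lem:euler}(i), the value bounds of Theorems~\ref{thm:backward} and~\ref{thm:main} hold for $\nm{\hat V_0-V^{\rm c}}$ after adding $Ch^\gamma$. The mesh can now decrease as a power of $M$, which a constant exponential in $p$ would not allow. This leads to a rate without any hypothesis on the approximation error.

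\begin{proposition}\label{prop:rate}
Let Assumption~\ref{ass:diff} hold, and let $0<s<s_*:=1/(N+2+1/\gamma)$. For each $M\ge2$, there are a number of dates $p$ and a finite class of ReLU networks such that Algorithm~\ref{alg:tournament} satisfies
\[
\nm{\hat V_0-V^{\rm c}}\le C_sM^{-s}
\]
with probability at least $1-1/M$.
\end{proposition}

\begin{proof}
Fix $q\in[2,\infty)$ and $\kappa>0$. Set $\varepsilon:=M^{-s_*}$, $p:=\lceil T\varepsilon^{-1/\gamma}\rceil$ and $R:=M^\kappa$, so that $h^\gamma\le\varepsilon$. Let $\mathcal G$ be an $\varepsilon$-net of $[-R,R]^N$ for $|\cdot|_1$, with $|\mathcal G|\le C(R/\varepsilon)^N$. Let $\cV$ consist of the families
\[
\phi_n(x,j):=\max_{(y,i)\in\mathcal G\times E}\big(w_{n,y,i}-L_U|x-y|_1-|j-i|_1\big)_+,\qquad w_{n,y,i}\in\varepsilon\mathbb Z\cap[0,1].
\]
These are ReLU networks with values in $[0,1]$, and
\[
\frac DM\le\frac{Cp(R/\varepsilon)^N\log M}{M}\le C\varepsilon^2R^N\log M.
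\]
Choose $w_{n,y,i}$ by rounding $U_n(y,i)$ down. By Lemma~\ref{lem:euler}(ii), $0\le U_n-\phi_n\le(1+2L_U)\varepsilon$ on $[-R,R]^N\times E$. By Lemma~\ref{lem:euler}(iii) with $r$ large enough, the complement of this set has $\nu_n$-measure at most $C\varepsilon^q$. Hence $\cE_q\le C(p+1)^{(N+2)/q}\varepsilon$. Theorem~\ref{thm:main} and Lemma~\ref{lem:euler}(i) now give
\[
\nm{\hat V_0-V^{\rm c}}\le C_{q,\kappa}\,\varepsilon\Big((p+1)^{(N+2)/q}+R^{N/2}\sqrt{\log M}\Big).
\]
It remains to take $q$ large and $\kappa$ small.
\end{proof}

By Remark~\ref{rem:common}, $M$ can be taken to be the number of simulated Brownian paths. The exponent $s_*$ reflects the size of a network that approximates a general Lipschitz function, and we do not claim that it is optimal.

\appendix

\section{Technical results}\label{sec:appendix}

\begin{lemma}\label{lem:net}
In case {\rm(P)}, the class $\cN$ built by Algorithm~\ref{alg:tournament} satisfies $\log|\cN|\le3D$. Moreover, with probability at least $1-\delta/2$,
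\[
\min_{\alpha\in\cA}\rho(\alpha)\le8N\cE_q+C\sqrt{\frac{D+\log(2/\delta)}{M}}.
\]
\end{lemma}

\begin{proof}
A tree has at most $(p+1)^{N+1}$ inputs. The value of $\bar\phi$ at an input is determined by comparing $\phi$ with $\lambda$ thresholds. By Sauer's lemma, the rounded families have at most $(2\lambda^2+1)^d\le e^{3D}$ distinct restrictions to the inputs of any $2M$ trees. This proves the first claim.

Fix $\phi^*\in\cV$ attaining the infimum in the definition of $\cE_q$ to within $1/\lambda$. Since $|\bar\phi^*-\phi^*|\le1/\lambda$ and $N(p+1)^{(N+2)/q}\le\lambda/M$, Lemma~\ref{lem:eager}(ii) provides $\theta\in\Theta$ such that
\[
\rho(\bar\phi^*,\theta)\le8N\cE_q+21/M.
\]
For $\phi\in\cV$, let $B_\phi$ be the set of trees having an input at which $\bar\phi\ne\bar\phi^*$. These sets have at most $e^{3D}$ traces on any $2M$ trees.

We use the following double sampling bound \cite{BEHW}. Suppose that a countable family of sets has at most $A$ traces on any $2M$ points, and that $\eta M\ge8$. Then the probability that some set of measure greater than $\eta$ contains none of $M$ independent samples is at most $2A\,2^{-\eta M/2}$.

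Take $\eta:=C(D+\log(2/\delta))/M$. The class $\cN$ contains a family $\bar\phi$ that agrees with $\bar\phi^*$ on all auxiliary trees. With probability at least $1-\delta/2$, it therefore satisfies $\PP(B_\phi)\le\eta$, where the probability refers to a fresh tree.

On a tree outside $B_\phi$, the candidates $(\bar\phi,\theta)$ and $(\bar\phi^*,\theta)$ make the same announcements and collect the same payoffs, for every initial status. At a root $x$, their announcements and their expected payoffs thus differ by at most $\PP(B_\phi\mid x)$. This function has norm at most $\sqrt\eta$ in $L^2(\mu)$. Hence $\rho(\bar\phi,\theta)\le\rho(\bar\phi^*,\theta)+2\sqrt\eta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reg}]
Let $\mathcal L$ and $\hat{\mathcal L}$ be the expected and the empirical squared loss. We first apply Maurey's sampling argument. Write $\phi\in\cC$ as $\sum_kw_k\psi_k$, where $\psi_0=1$ and the other $\psi_k$ are neurons. Draw $K$ independent functions, each equal to $\Gamma\operatorname{sign}(w_k)\psi_k$ with probability $|w_k|/\Gamma$, and to $0$ with the remaining probability. Their average belongs to $\cN_{K,\Gamma}$, has mean $\phi$, and has pointwise variance at most $\Gamma^2/K$. Consequently,
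\[
\hat{\mathcal L}(\hat f)\le\inf_{\cC}\hat{\mathcal L}+2\Gamma^2/K.
\]

Next, $\psi(t)=\int_0^11_{\{\psi(t)>a\}}\,da$. Each neuron is therefore a mixture of indicators of half-spaces, where we include the empty set and the whole space. These sets have VC dimension $2N+1$, so their Rademacher complexity is at most $C\sqrt{N/M}$. That of $\cC$ is then at most $C\Gamma\sqrt{N/M}$. The loss is bounded by $9\Gamma^2$ and is $6\Gamma$-Lipschitz in the prediction. Symmetrization, contraction and the bounded differences inequality (see \cite[Section 3]{BBL} for these tools) give, with probability at least $1-e^{-u}$,
\[
\sup_{\cC}|\hat{\mathcal L}-\mathcal L|\le C\Gamma^2\sqrt{(N+u)/M}.
\]
On this event, the projection inequality for closed convex sets yields
\[
\|\hat f-\Pi f\|_{L^2(\nu)}^2\le\mathcal L(\hat f)-\inf_{\cC}\mathcal L\le\frac{2\Gamma^2}K+C\Gamma^2\sqrt{\frac{N+u}M}.\qedhere
\]
\end{proof}

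\begin{proof}[Proof of Lemma~\ref{lem:euler}]
Let $\tau$ and $\bar\tau$ be vectors of stopping times, where $\bar\tau$ takes values in the grid and $0\le\bar\tau^k-\tau^k\le Nh$ for all $k$. Let $X$ be the diffusion stopped by $\tau$, and let $\bar X$ be the continuous Euler scheme stopped by $\bar\tau$, both started at $x$. Linear growth, the Burkholder--Davis--Gundy inequality and Gronwall's lemma give
\[
\E\sup_t|X_t|^r+\E\sup_t|\bar X_t|^r\le C_r(1+|x|)^r,
\]
uniformly in $p$ and in the stopping times. This proves (iii).

Let $\underline t$ be the last grid point not exceeding $t$. The drift and diffusion integrands of $X^k-\bar X^k$ are bounded by
\[
C\Big(|X_t-\bar X_t|+|\bar X_t-\bar X_{\underline t}|+h^\beta+(1+|X_t|)\,1_{\{\tau^k<t\le\bar\tau^k\}}\Big).
\]
The second term has second moment at most $C(1+|x|)^2h$. The time integral of the square of the last term is at most $Nh(1+\sup_t|X_t|)^2$. The same two inequalities therefore give
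\[
\E\sup_t|X_t-\bar X_t|^2\le C(1+|x|)^2h^{2\gamma}.
\]
It\^o's isometry and the moment bound also give $\E|X_{\bar\tau^k}-X_{\tau^k}|^2\le C(1+|x|)^2h$. By the regularity of the rewards, the two expected payoffs differ by at most $C(1+|x|)h^\gamma$.

Taking $\tau=\bar\tau$ optimal for the discrete problem proves one inequality in (i). For the other, let $\tau$ be arbitrary. In the original problem, round each $\tau^k$ up to the grid. In the alternative problem, use the queue of \cite[Lemma A.1]{LT}: at each date $t_n<T$, stop the active component of smallest index among those with $\tau^k\le t_n$, if there is one, and stop all remaining components at $T$. A component waits for at most $N-1$ others, so its delay is at most $Nh$. This proves (i).

For (ii), start two Euler schemes at date $n$ from $x$ and $x'$, with the same noise and the same stopping times. The same estimates give $\E\sup_t|\bar X_t-\bar X'_t|^2\le C|x-x'|^2$. The expected payoffs thus differ by at most $C|x-x'|$, uniformly in the strategy. Taking the supremum over the strategies with $I_n=I_{n+1}=j$ proves (ii).
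\end{proof}

\end{document}
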